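\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{The Large-System Capacity of Rayleigh MIMO Channels Known at Both Ends under Per-Antenna Amplitude Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
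The capacity of a multiple-input multiple-output (MIMO) Gaussian channel under per-antenna peak amplitude constraints is characterized in the large-system limit. The channel matrix has independent and identically distributed (i.i.d.) centered Gaussian entries, real or circular complex, and is known at both ends. The numbers of antennas grow in proportion, and the received signal-to-noise ratio (SNR) is fixed but arbitrary. The capacity per antenna is proved to converge almost surely, and its limit is given by an exact variational formula in which the number of antennas does not appear. The formula is not in closed form: it optimizes values of the solution of a finite-dimensional Hamilton--Jacobi equation over auxiliary random vectors of unbounded dimension. The converse shows that, for the purpose of capacity, any dependence of the input on the channel matrix can be reduced to a bounded number of matrix-vector products, with an arbitrarily small loss per antenna. It rests on a noise sensitivity lemma for functions of Gaussian matrices. In addition, the sphere packing bound is shown to be within one bit per complex receive antenna of capacity, for every channel matrix and every SNR.
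\end{abstract}

\section{Introduction}
Under an average power constraint, the capacity of a Gaussian channel with a known matrix is found by water-filling~\cite{Shannon,Telatar}. It depends only on the singular values of the matrix. Random matrix theory then gives the capacity per antenna of a large Rayleigh channel at every SNR.

A transmitter with one amplifier per antenna obeys a different constraint: each entry of the input is limited in amplitude. For one antenna, the capacity was characterized by Smith~\cite{Smith} and by Shamai and Bar-David~\cite{Shamai}. Vector channels with an identity matrix are treated in~\cite{Rassouli,Thangaraj}. For general matrices, the literature offers upper and lower bounds~\cite{Dytso,Favano}.

Our starting point is the work of Favano, Ferrari, Magarini, and Barletta~\cite{Favano}. They derive a sphere packing bound that is tight for a fixed matrix as the SNR goes to infinity. They then plot the remaining gap per antenna for i.i.d.\ Gaussian matrices, known at both ends, with up to ten antennas. These plots raise a question that the bounds cannot settle. Does the capacity per antenna have a limit at finite SNR, and what is it?

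The difficulty is that the optimal input depends on the singular vectors of the matrix. Even at vanishing SNR, the transmitter must maximize a random positive quadratic form over a cube or a product of disks. This is the ground state problem of a bipartite spin glass, for which the classical interpolation proof of the existence of a limit does not apply~\cite{MourratNC}. At finite SNR, one must choose a whole distribution on that set.

\subsection*{Contribution}
We answer the question for i.i.d.\ centered Gaussian matrices whose dimensions grow in proportion, for any fixed received SNR, and for any compact per-antenna constraint set. Theorem~\ref{thm:main} states that the limit exists and gives a variational formula for it. To our knowledge, neither was known for this channel. The formula is exact but implicit, and we do not obtain a rate of convergence in the number of antennas.

The lower bound plants the desired input in the matrix and requires the planting to be nearly undetectable. This idea comes from random constraint satisfaction~\cite{Achlioptas,Krzakala}; see~\cite{Backhausz} for related criteria on sparse graphs. We evaluate the planted model by the Hamilton--Jacobi method of~\cite{MourratHJ,CMX}, with the convexity used in~\cite{CMX} replaced by monotonicity of the gradient.

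The main new step is the converse, which shows that planting loses nothing. Its key lemma is a matrix counterpart of the theorem of Benjamini, Kalai, and Schramm that small influences imply noise sensitivity~\cite{BKS}. Its proof is inspired by the role of trees among low-degree polynomials of random matrices~\cite{MontanariWein}. Our use of it is related to the link between chaos and multiple valleys~\cite{Chatterjee}, and to Subag's observation that many orthogonal solutions make a free energy robust~\cite{Subag}.

\subsection*{Structure of the Paper}
Section~\ref{S:prelim} collects the tools, Section~\ref{S:model} defines the channel, and Section~\ref{S:prev} reviews earlier results. Section~\ref{S:main} states and proves the capacity formula. Section~\ref{S:cases} applies it and compares the capacity with the sphere packing bound. Section~\ref{S:concl} lists what remains open.

\subsection*{Notation}
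The field $\F$ is $\R$ or $\mathbb{C}$, and $d\in\{1,2\}$ is its real dimension. Spaces of matrices carry the real inner product $\ip{S}{T}=\operatorname{Re}\tr S^*T$, with respect to which we take gradients and covariances. The Euclidean, operator, and nuclear norms are $\norm{\cdot}$, $\norm{\cdot}_\op$, and $\norm{\cdot}_*$. The projection onto a subspace $U$, or onto the column space of a matrix $U$, is $P_U$, and $P_U^\perp=I-P_U$.

An array is \emph{standard Gaussian} if its real coordinates are i.i.d.\ $\mathcal{N}(0,1)$. We write $h$ for differential entropy and $D(Y)$ for the relative entropy of the law of $Y$ from the standard Gaussian law. Logarithms are natural. The letter $c_0$ denotes constants that do not depend on the number of antennas and may change from line to line.

\section{Preliminaries}\label{S:prelim}
We use Talagrand's inequality~\cite{Talagrand} in the following form. If $D(Y)<\infty$, the Knothe--Rosenblatt map sends $Y$ to a standard Gaussian $Y'$ with
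\begin{align}\label{eq:T2}
\E\norm{Y-Y'}^2\le 2D(Y).
\end{align}
Let $Z$ be standard Gaussian and independent of $(S,S',O)$. Convexity of relative entropy and the chain rule give
\begin{align}
\KL(S+\sigma Z\,\|\,S'+\sigma Z)&\le \E\norm{S-S'}^2/(2\sigma^2),\label{eq:smooth}\\
h(S+Z\mid O)-h(Z)&=\tfrac12\E\norm{S}^2-D(O,S+Z)+D(O).\label{eq:chain}
\end{align}
We also use that the operator norm of an $n\times n$ standard Gaussian matrix is $O(\sqrt n)$ in every $L^p$, $p<\infty$. The first part of the next lemma is a variant of the continuity estimates in~\cite{PW}.

\begin{lemma}\label{lem:cont}
Let $S,S'\in\R^n$ have finite second moments and be jointly independent of $Z$.
\begin{enumerate}
\item[(a)] $|h(S+Z)-h(S'+Z)|\le (n\,\E\norm{S-S'}^2)^{1/2}$.
\item[(b)] If $\E\norm{S-S'}^2=O(n)$ and $\sum_i\E\min(1,|S_i-S_i'|)=o(n)$, the same difference is $o(n)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
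(a) Let $Y_\tau=S+\tau(S'-S)+Z$ have density $p_\tau$. Then $\frac{d}{d\tau}h(Y_\tau)=-\E\ip{\nabla\log p_\tau(Y_\tau)}{S'-S}$ and $-\nabla\log p_\tau(Y_\tau)=\E[Z\mid Y_\tau]$. Apply the Cauchy--Schwarz inequality.

(b) Round $S-S'$ to the nearest point $T$ of $\epsilon\mathbb{Z}^n$. By (a), $h(S+Z)$ is within $\epsilon n$ of $h(S'+T+Z)$. Each of $h(S'+T+Z)$ and $h(S'+Z)$ exceeds $h(S'+Z\mid T)$ by an amount between zero and the entropy of $T$. A uniformly chosen coordinate of $T$ has bounded second moment and vanishes with probability tending to one. Hence the entropy of $T$ is $o(n)$. Let $\epsilon\to0$.
\end{IEEEproof}

The next lemma drives the converse. For a standard Gaussian $G$ and an independent copy $G'$, set $G_\tau=e^{-\tau}G+\sqrt{1-e^{-2\tau}}\,G'$.

\begin{lemma}[Noise sensitivity]\label{lem:ns}
For all $\tau,\eta>0$ there is $\iota>0$ with the following property. Let $G$ be a standard Gaussian matrix over $\F$ of any size, and let $\Phi$ be a smooth real function of $G$ with polynomial growth. Suppose that $\E\norm{\nabla\Phi}_*^2\le1$ and that
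\begin{align}\label{eq:infl}
\E\norm{(\nabla\Phi)v}^2\le\iota,\qquad \E\norm{(\nabla\Phi)^*u}^2\le\iota
\end{align}
for all deterministic unit vectors $u,v$. Then $\E\norm{\E[\nabla\Phi(G_\tau)\mid G]}^2\le\eta$.
\end{lemma}
\begin{IEEEproof}
Passing to $[\operatorname{Re}G,\operatorname{Im}G]$ changes the hypotheses only by constant factors, so let $\F=\R$. Let $\mathrm{He}_\ell(G)$ be the Hermite tensor of degree $\ell$ in the entries of $G$, and set
\begin{align*}
T_\ell=\E[\nabla\Phi\otimes \mathrm{He}_{\ell-1}(G)]=\E[\Phi\,\mathrm{He}_\ell(G)].
\end{align*}
This tensor has $\ell$ \emph{slots}, each made of a row index and a column index, and it is symmetric in the slots. We have
\begin{align*}
\sum_{\ell\ge1}\frac{\norm{T_\ell}^2}{(\ell-1)!}=\E\norm{\nabla\Phi}^2\le1,\qquad
\E\norm{\E[\nabla\Phi(G_\tau)\mid G]}^2=\sum_{\ell\ge1}e^{-2\tau(\ell-1)}\frac{\norm{T_\ell}^2}{(\ell-1)!}.
\end{align*}
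It therefore suffices to fix $\ell$ and to show that $T=T_\ell$ tends to zero along any sequence of functions with $\iota\to0$. Suppose that it does not.

Call a partition of the $2\ell$ indices \emph{active} if, along a subsequence, $\ip{T}{\bigotimes_b S_b}\ge a>0$ for some unit tensors $S_b$, one on each block $b$. The partition with one block is active. Fix an active partition with the largest number of blocks. It has no singleton block: by symmetry and~\eqref{eq:infl}, contracting one index of $T$ with a unit vector gives a tensor of squared norm at most $(\ell-1)!\,\iota$.

A \emph{flattening} of a tensor is the matrix obtained by splitting its indices into two nonempty sets. Fix $\epsilon>0$. As long as $S_b$ has a flattening of operator norm above $\epsilon$, subtract the top singular component of that flattening. Each step lowers $\norm{S_b}^2$ by more than $\epsilon^2$, so there are at most $\epsilon^{-2}$ steps. Each removed term leads to a product over a strictly finer partition, which is not active. Thus the product $S$ of the remainders satisfies $\ip{T}{S}\ge a-o(1)$. Its factors have norm at most one, and all their flattenings have operator norm at most $\epsilon$.

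Form the multigraph whose vertices are the blocks and whose edges are the slots. All degrees are at least two, so some slot $j$ lies on a cycle, possibly a loop or a double edge. Consider a set of indices that consists of the row index of $j$ and of some whole slots other than $j$. It cannot be a union of blocks, since $j$ would then be the only edge leaving that set of vertices. It therefore splits a block, and the corresponding flattening of $S$ has operator norm at most $\epsilon$.

Let $W$ be the random matrix obtained by contracting $S$ with $\mathrm{He}_{\ell-1}(G)$ in the slots other than $j$. Then
\begin{align*}
\ip{T}{S}=\E\ip{\nabla\Phi}{W}\le(\E\norm{W}_\op^2)^{1/2}\le\Big(\E\sum_{p,q,i,k}W_{pi}W_{pk}W_{qi}W_{qk}\Big)^{1/4}.
\end{align*}
By the diagram formula~\cite{Janson}, the last expectation is a sum of contractions of four copies of $S$. There is one contraction for each perfect matching of the remaining $4(\ell-1)$ slots that pairs no two slots of the same copy. The first two copies share the row index of $j$ and some whole slots. Contracting them gives a tensor of norm at most $\epsilon$, and the same holds for the last two copies. Each term is thus at most $\epsilon^2$ in absolute value. Hence $a\le c_\ell\sqrt\epsilon$, with $c_\ell$ depending only on $\ell$. This is false for small $\epsilon$.
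\end{IEEEproof}

\section{System Model}\label{S:model}
We consider the channel
\begin{align}\label{eq:model}
Y=\frac{1}{\sqrt N}HX+Z,\qquad X\in\sX^N,
\end{align}
where $H\in\F^{M\times N}$ and the noise $Z$ is standard Gaussian. The set $\sX\subset\F$ is nonempty, compact, and independent of $N$. We write $A=\max_{x\in\sX}|x|$, so that $A^2$ plays the role of the SNR per receive antenna. The matrix stays constant over the channel uses and is known at both ends. The capacity is
\begin{align}
C(H)=\max_{P_X:\ X\in\sX^N} I(X;Y).
\end{align}
We draw $H$ as a standard Gaussian matrix and let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$.

By Lemma~\ref{lem:cont}(a),
\begin{align}\label{eq:lip}
|C(H)-C(H')|\le A\sqrt{dM}\,\norm{H-H'}_\op.
\end{align}
Gaussian concentration then gives $(C(H)-\E C(H))/N\to0$ almost surely and in $L^1$. It remains to study $\E C(H)/N$.

\section{Previously Proposed Bounds}\label{S:prev}
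Dytso et al.~\cite{Dytso} give general upper and lower bounds for amplitude-constrained MIMO channels. Another upper bound follows from relaxing each peak constraint to an average power constraint, a problem solved in~\cite{Vu}. Building on~\cite{Jog}, Favano et al.~\cite{Favano} prove for convex constraints that
\begin{align}\label{eq:SP}
C(H)\le\overline{C}_{\rm SP}(H)=\limsup_{L\to\infty}\frac1L\log\frac{\operatorname{Vol}(\mathcal{K}^L+\mathcal{B}_L)}{\operatorname{Vol}(\mathcal{B}_L)}.
\end{align}
Here $\mathcal{K}=H\sX^N/\sqrt N$, and $\mathcal{B}_L$ is the ball of radius $\sqrt{dML}$ in $\F^{ML}$. They express this bound through the intrinsic volumes of $\mathcal K$. These bounds are not exact at finite SNR in general.

Exact large-system results are known when the input does not depend on $H$. For i.i.d.\ inputs, the replica formula of~\cite{Tanaka,GuoVerdu} is proved in~\cite{ReevesPfister,Barbier}; see~\cite{LFSW} for rotationally invariant matrices at high temperature. Such inputs ignore the transmitter's knowledge of $H$, so they only give lower bounds on $\E C(H)$.

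\section{Large-System Capacity}\label{S:main}
We first define the objects in the formula. A \emph{template} of order $r\ge1$ consists of a matrix $B\in\F^{r\times r}$, a column vector $x\in\F^r$, and the laws of two square-integrable row vectors $w=(u,u')$ and $w'=(v,v')$ in $\F^r\times\F^r$, such that
\begin{align}\label{eq:template}
\alpha\,\E u^*u=\E v^*v=I_r,\qquad \E u^*u'=\E v^*v'=0,\qquad vx\in\sX\ \text{ and }\ u'x=0\ \text{ a.s.}
\end{align}
A template describes the entries of $r$ transmit vectors, of $r$ receive vectors, and of their images under $H$ and $H^*$. The variable $vx$ represents one entry of the input.

Let $\Theta$ be the set of triples $\theta=(t,K,K')$ in which $t\ge0$ and $K,K'$ are positive semidefinite $2r\times2r$ matrices, split into $r\times r$ blocks, with
\begin{align*}
tI+K_{22}\prec I,\qquad tI+K'_{22}\prec I.
\end{align*}
For $t_0<1$, let $\Theta_{t_0}$ be the subset on which both left sides are $\preceq t_0I$. Triples are ordered componentwise, with the semidefinite order on matrices. With $\Omega=\operatorname{diag}(0,I_r)$ and an independent standard Gaussian row vector $z$, define
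\begin{align}
\psi_w(K)&=D\big(wK^{1/2}+z(I-K^{1/2}\Omega K^{1/2})^{1/2}\big),\\
\sH(P,P')&=2\tr(J^*PJP'),\qquad J=\begin{pmatrix}B&I_r\\ I_r&0\end{pmatrix}.
\end{align}
To a template we associate the equation
\begin{align}
\partial_tf&=\sH(\nabla_Kf,\nabla_{K'}f)\quad\text{on }\Theta,\label{eq:HJ}\\
f(0,K,K')&=\alpha\psi_w(K)+\psi_{w'}(K').\label{eq:init}
\end{align}
We call $f$ a \emph{monotone solution} of~\eqref{eq:HJ} if it is Lipschitz on every $\Theta_{t_0}$ and the following hold on a set of differentiability points of full measure:
\begin{enumerate}
\item[(i)] equation~\eqref{eq:HJ} is satisfied;
\item[(ii)] $0\preceq\nabla f(\theta)\preceq\nabla f(\theta')$ whenever $\theta\preceq\theta'$;
\item[(iii)] $(\nabla_Kf)_{11}\preceq I/2$ and $(\nabla_{K'}f)_{11}\preceq I/2$.
\end{enumerate}
We show below that there is exactly one monotone solution $f$ with initial condition~\eqref{eq:init}. With $K_x=\operatorname{diag}(Bxx^*B^*,0)$ and $0<t<1$, set
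\begin{align}\label{eq:Rt}
R_t=\sup_{\text{templates}}\left\{\frac12\norm{Bx}^2-f(t,K_x,0)-\frac{f(t,0,0)}{1-t}\right\},
\end{align}
where the supremum runs over all orders. Informally, the first two terms are the rate of the template. The last term penalizes templates that do not occur in a typical matrix.

\begin{theorem}\label{thm:main}
Let $\sX\subset\F$ be nonempty and compact, let $H$ be standard Gaussian, and let $M/N\to\alpha\in(0,\infty)$. Then $C(H)/N$ converges almost surely and in $L^1$ to
\begin{align}
C_\infty=\lim_{t\uparrow1}R_t.
\end{align}
Moreover, for every $t\in(0,1)$,
\begin{align}\label{eq:sandwich}
tR_t-d\alpha\left(A\sqrt{1-t}+\frac{A^2(1-t)}{2t}\right)\le C_\infty\le R_t.
\end{align}
\end{theorem}

\subsection{Uniqueness of the Solution}
\begin{lemma}\label{lem:uniq}
Two monotone solutions of~\eqref{eq:HJ} that agree at $t=0$ are equal.
\end{lemma}
\begin{IEEEproof}
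Let $f,\tilde f$ be the solutions, and fix $t_0<t_1<1$. Choose a basis $(e_j)$ of the parameter space with all $e_j\succeq0$, and i.i.d.\ variables $\xi_j$ with a smooth density supported in $(0,1)$. For small $\epsilon$, the function
\begin{align*}
f_\epsilon(\theta)=\E f\Big(\theta+\epsilon\sum_j\xi_je_j\Big)
\end{align*}
is smooth on $\Theta_{t_0}$, uses only values on $\Theta_{t_1}$, and satisfies $f_\epsilon\ge f$. By (ii), it is convex along every direction $e\succeq0$. The same is therefore true of $f$, and likewise of $\tilde f$.

The form $\sH$ is bilinear and nonnegative on pairs of positive semidefinite matrices. If $P(\xi)$ and $P'(\xi)$ are nondecreasing in a real variable $\xi$, and $\bar\xi$ is an independent copy, then $\E\sH(P(\xi)-P(\bar\xi),P'(\xi)-P'(\bar\xi))\ge0$. That is, $\E\sH(P,P')\ge\sH(\E P,\E P')$. Applying this to one $\xi_j$ at a time, as in Harris's inequality~\cite{Harris}, gives
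\begin{align}\label{eq:super}
\partial_tf_\epsilon\ge\sH(\nabla_Kf_\epsilon,\nabla_{K'}f_\epsilon).
\end{align}

For a large constant $b$, define
\begin{align*}
\chi=t+(\tr K+\tr K'+bt)^2-\sum_{Q\in(K,K')}\Big[\log\det Q+\log\det\big((t_0-t)I-Q_{22}\big)\Big].
\end{align*}
This function is bounded below, grows quadratically, and blows up on the boundary of $\Theta_{t_0}$ except on the face $t=0$. Hence $\tilde f-f_\epsilon-\epsilon\chi$ attains its maximum at some $\theta_0$, which is interior unless its $t$-coordinate is zero.

Suppose that $\theta_0$ is interior, and write $\phi=f_\epsilon+\epsilon\chi$. For $e\succeq0$ and small $\sigma>0$, convexity along $e$ gives
\begin{align*}
\limsup_{\theta\to\theta_0}\partial_e\tilde f(\theta)\le\frac{\tilde f(\theta_0+\sigma e)-\tilde f(\theta_0)}{\sigma}\le\frac{\phi(\theta_0+\sigma e)-\phi(\theta_0)}{\sigma}.
\end{align*}
Negative $\sigma$ gives the reverse bound on the lower limit. Thus $\nabla\tilde f(\theta)\to\nabla\phi(\theta_0)=:(\tilde p,\tilde P,\tilde P')$. This triple is nonnegative and satisfies (i) and (iii). Write $\nabla f_\epsilon(\theta_0)=(p,P,P')$, $W=2J\tilde P'J^*$, and $W'=2J^*PJ$. By~\eqref{eq:super},
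\begin{align}\label{eq:contra}
\epsilon\,\partial_t\chi=\tilde p-p\le\sH(\tilde P-P,\tilde P')+\sH(P,\tilde P'-P')=\epsilon\tr(W\nabla_K\chi)+\epsilon\tr(W'\nabla_{K'}\chi).
\end{align}
Here $W,W'\succeq0$, $W_{22}=2\tilde P'_{11}\preceq I$, and $W'_{22}=2P_{11}\preceq I$. Also $\tr W+\tr W'\le b$, if $b$ is chosen from $J$ and the Lipschitz constants on $\Theta_{t_1}$. Differentiating $\chi$ term by term then gives $\partial_t\chi-\tr(W\nabla_K\chi)-\tr(W'\nabla_{K'}\chi)\ge1$, which contradicts~\eqref{eq:contra}.

The maximum is therefore attained at $t=0$, where $\tilde f=f\le f_\epsilon$, and it is at most $-\epsilon\inf\chi$. Letting $\epsilon\to0$ and $t_0\to1$ gives $\tilde f\le f$. Exchange the two solutions.
\end{IEEEproof}

\subsection{Planted Channel Matrices}
A \emph{frame} of order $r$ is a tuple $\omega=(U,U',V,V',B,x)$, with $U,U'\in\F^{M\times r}$, $V,V'\in\F^{N\times r}$, $B\in\F^{r\times r}$, and $x\in\F^r$, such that
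\begin{align*}
U^*U=V^*V=NI_r,\qquad U^*U'=V^*V'=0,\qquad U'x=0.
\end{align*}
With $G$ standard Gaussian, its planted matrix and its signal are
\begin{align}\label{eq:planted}
H_\omega=\frac{UBV^*+U'V^*+UV'^*}{\sqrt N}+P_U^\perp GP_V^\perp+P_UGP_V,\qquad s_\omega=UBx.
\end{align}
Note that $\norm{s_\omega}^2=N\norm{Bx}^2$ and that $H_\omega Vx/\sqrt N=s_\omega+P_UGVx/\sqrt N$. A family of frames of fixed order is \emph{bounded} if $\norm{U'}$ and $\norm{V'}$ are $O(\sqrt N)$, and $B$ and $x$ are $O(1)$.

For any random matrix $H$ and vector $s$, take fresh standard Gaussians $G',Z$ and define
\begin{align}\label{eq:obs}
H^{(t)}=\sqrt t\,H+\sqrt{1-t}\,G',\qquad D_t^0(H,s)=D(H^{(t)}),\qquad D_t^1(H,s)=D(H^{(t)},s+Z).
\end{align}
For a fixed frame $\omega$, let $\hat\omega$ be obtained by permuting the rows of $(U,U')$ and those of $(V,V')$, uniformly and independently. We write $D_t^i(\omega)=D_t^i(H_{\hat\omega},s_{\hat\omega})$.

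\begin{proposition}\label{prop:limit}
Consider frames $\omega$ of fixed order along any sequence of sizes with $M/N\to\alpha$. Suppose that $B$ and $x$ converge, that the empirical laws of the rows of $(U,U')$ and $(V,V')$ converge weakly to the laws of $w$ and $w'$, and that
\begin{align*}
\tfrac1N(U,U')^*(U,U')\to\alpha\,\E w^*w+\Xi,\qquad \tfrac1N(V,V')^*(V,V')\to\E w'^*w'+\Xi'.
\end{align*}
Then~\eqref{eq:HJ} has a monotone solution $f$ with
\begin{align}\label{eq:init2}
f(0,K,K')=\alpha\psi_w(K)+\psi_{w'}(K')+\tfrac12\tr(K\Xi+K'\Xi'),
\end{align}
and $D_t^0(\omega)/N\to f(t,0,0)$ and $D_t^1(\omega)/N\to f(t,K_x,0)$ for $0<t<1$.
\end{proposition}
\begin{IEEEproof}
\emph{Step 1: an enlarged observation.} Let $o=(g_0,g,g')\in\F^{M\times N}\times\F^{M\times2r}\times\F^{N\times2r}$, and let $g_2,g_2'$ be the last $r$ columns of $g,g'$. The reference law of $o$ is centered Gaussian with covariance $\Sigma_\theta o=(tg_0,gK,g'K')$. For a frame $\omega$, set
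\begin{align*}
a=\Big(\frac{UBV^*}{\sqrt N},(U,0),(V,0)\Big),\qquad y=(U',V'),\qquad
\Lambda o=\Big(P_U^\perp\Big(\frac{g_0V}{\sqrt N}+g_2\Big),\,P_V^\perp\Big(\frac{g_0^*U}{\sqrt N}+g_2'\Big)\Big).
\end{align*}
The range of $\Lambda$ is $\{(\xi,\xi'):U^*\xi=0,\ V^*\xi'=0\}$. On it, $\Gamma=\Lambda\Sigma_\theta\Lambda^*$ multiplies $\xi$ on the right by $tI+K_{22}$ and $\xi'$ by $tI+K_{22}'$. Let $\varphi_Q$ be the centered Gaussian density with covariance $Q$ on this range, and define
\begin{align}\label{eq:L}
L_\theta(\omega;o)=\exp\Big(\ip{a}{o}-\tfrac12\ip{a}{\Sigma_\theta a}\Big)\frac{\varphi_{I-\Gamma}(y-\Lambda(o-\Sigma_\theta a))}{\varphi_I(y)}.
\end{align}
Relative to the reference law, this is the density of the Gaussian law with
\begin{align}\label{eq:law}
\text{mean }\ \Sigma_\theta(a+\Lambda^*y)\quad\text{and covariance }\ \Sigma_\theta-\Sigma_\theta\Lambda^*\Lambda\Sigma_\theta.
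\end{align}
Draw $\hat\omega$, and then draw $o$ from the law~\eqref{eq:law} for $\hat\omega$. Put
\begin{align*}
\sZ_\theta(o)=\E_{\hat\omega}L_\theta(\hat\omega;o),\qquad F_N(\theta)=\frac1N\E\log\sZ_\theta(o).
\end{align*}
At $(t,0,0)$ and $(t,K_x,0)$, the conditional law of $g_0$ is that of $\sqrt t\,H_{\hat\omega}^{(t)}$. At the second point, $g$ has the law of $((s_{\hat\omega}+Z)(Bx)^*,0)$, conditionally independent of $g_0$. Hence $NF_N$ equals $D_t^0(\omega)$ and $D_t^1(\omega)$ at these two points.

\emph{Step 2: derivatives.} Let $(R,R')=(I-\Gamma)^{-1}(y-\Lambda(o-\Sigma_\theta a))$, $S=(U,R)$, and $S'=(V,R')$. Differentiating~\eqref{eq:L} gives
\begin{align}\label{eq:score}
\nabla_o\log L_\theta=\big(SJS'^*/\sqrt N,\ S,\ S'\big),
\end{align}
and $\nabla_o\log\sZ_\theta$ is the conditional expectation of~\eqref{eq:score} given $o$. Given the frame, $(R,R')$ is Gaussian with mean $y$ and covariance $\Gamma(I-\Gamma)^{-1}$. So $\norm S$ and $\norm{S'}$ are $O(\sqrt N)$ in every $L^p$, uniformly on $\Theta_{t_0}$.

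Move $\theta$ to $\theta+\tau e$, with $e\succeq0$, by adding to $o$ a Brownian motion with covariance $\Sigma_e$. Gaussian convolution in~\eqref{eq:L} shows that $L$, $\sZ$, and $\nabla\sZ$ are martingales under the reference law. Under the law tilted by $\sZ$, the formulas of It\^o and Girsanov give
\begin{align}\label{eq:ito}
d\log\sZ=\tfrac12\ip{\nabla\log\sZ}{\Sigma_e\nabla\log\sZ}d\tau+\ip{\nabla\log\sZ}{dW},\qquad
d\nabla\log\sZ=\nabla^2\log\sZ\,dW,
\end{align}
where $W$ is a Brownian motion with covariance $\Sigma_e$.

Take two independent samples of the frame given $o$, labeled 1 and 2. Set $Q=S_1^*S_2/N$, $Q'=S_2'^*S_1'/N$, and $m=\E[S\mid o]$. Then~\eqref{eq:ito} yields
\begin{align}\label{eq:derivs}
\nabla_KF_N=\tfrac12\E Q=\frac{\E\, m^*m}{2N},\qquad \nabla_{K'}F_N=\tfrac12\E Q',\qquad \partial_tF_N=\tfrac12\E\operatorname{Re}\tr(J^*QJQ').
\end{align}
The $F_N$ are thus uniformly Lipschitz on each $\Theta_{t_0}$, and $F_N(0)=0$. They satisfy (ii) because $\nabla\log\sZ$ is a martingale. They satisfy (iii) by Jensen's inequality and $U^*U=V^*V=NI$.

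Let $f$ be a locally uniform limit of $F_N$ along a subsequence. The $F_N$ are convex along the directions $e\succeq0$, which span the parameter space. Hence $\nabla F_N\to\nabla f$ at every interior differentiability point of $f$, and $f$ satisfies (ii) and (iii).

\emph{Step 3: the equation.} By~\eqref{eq:derivs} and the moment bounds, (i) follows if $\E\norm{Q-\E Q}\to0$ for almost every $\theta$, along a further subsequence.

We first compare $Q$ with $m^*m/N$. Let $T$ be the covariance operator of $S$ given $o$, so that
\begin{align*}
T=\nabla_g^2\log\sZ-\E[\nabla_g^2\log L\mid o].
\end{align*}
The last term has operator norm $O(1)$ on a space of dimension $O(N)$. By~\eqref{eq:ito} with $e=(0,I,0)$, the integral of $\E\|\nabla_g^2\log\sZ\|^2$ along $e$ is an increment of $\E\norm m^2=O(N)$. So the integral of $\E\norm T^2$ over any compact set of parameters is $O(N)$. Each real coordinate of $Q$ has conditional variance at most $(\norm T^2+2\norm T\norm m^2)/N^2$. Hence $\E\norm{Q-m^*m/N}\to0$ locally in $L^1(d\theta)$.

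Next we show that $m^*m/N$ concentrates at each interior differentiability point $\theta$ of $f$. Since $\sZ$ is invariant under the permutations, the law of $\log\sZ(o)$ does not change when we condition on $\hat\omega$. The Gaussian Poincar\'e inequality and~\eqref{eq:score} then give $\operatorname{Var}\log\sZ=O(N)$ at every parameter. Take $e=(0,\Delta,0)$ with $\Delta\succeq0$, and let $e_0=(0,I,0)$. For $\tau\le\sigma$, the martingale property and convexity along $e_0$ give
\begin{align*}
\frac{\E\norm{m_\tau-m_0}^2}{2N}\le\frac{F_N(\theta+\sigma e+\sigma e_0)-F_N(\theta+\sigma e)}{\sigma}-\partial_{e_0}F_N(\theta).
\end{align*}
The right side vanishes as $N\to\infty$ and then $\sigma\to0$. By~\eqref{eq:ito}, in the same order of limits,
\begin{align*}
\E\left|\frac{\tr(\Delta\, m_0^*m_0)}{2N}-\frac{\log\sZ_{\theta+\sigma e}-\log\sZ_\theta}{\sigma N}\right|\to0.
\end{align*}
The second fraction concentrates, so the first does too. The matrices $\Delta\succeq0$ span the Hermitian matrices, and this proves (i).

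\emph{Step 4: the initial condition.} At $t=0$, the observations $g$ and $g'$ are independent, so it suffices to treat $g$. By continuity we may take $K\succ0$. With $\Omega_K=K^{1/2}\Omega K^{1/2}$,~\eqref{eq:law} shows that $\tilde g=gK^{-1/2}$ has the law of
\begin{align*}
(\hat U,\hat U')K^{1/2}+Z_1(I-\Omega_K)^{1/2}+P_{\hat U}Z_2\,\Omega_K^{1/2},
\end{align*}
where $Z_1,Z_2$ are independent and standard Gaussian. The last term has second moment $O(1)$.

Draw $M$ independent copies of $w$, match them optimally to the rows of $(U,U')$ for the cost $\min(1,\norm\cdot)$, and apply a common uniform permutation. This couples $(\hat U,\hat U')$ to an i.i.d.\ array at total expected cost $o(N)$. After right multiplication by $(I-\Omega_K)^{-1/2}$, Lemma~\ref{lem:cont}(b) gives
\begin{align*}
h(\tilde g)=M\,h\big(wK^{1/2}+z(I-\Omega_K)^{1/2}\big)+o(N).
\end{align*}
Since $D(\tilde g)=\frac12\E\norm{\tilde g}^2-h(\tilde g)+drM\log2\pi$, we get $D(\tilde g)/N\to\alpha\psi_w(K)+\frac12\tr K\Xi$.

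Every subsequential limit is therefore a monotone solution with data~\eqref{eq:init2}. Lemma~\ref{lem:uniq} shows that the whole sequence converges.
\end{IEEEproof}

Every template is \emph{realized} by frames of all large sizes, with $\Xi=\Xi'=0$. To see this, sample the rows independently, and fix an outcome for which the empirical laws and second moments converge. Replace $U$ by $U(U^*U/N)^{-1/2}$ and $U'$ by $P_U^\perp U'$, and treat $V,V'$ in the same way. By~\eqref{eq:template}, these corrections have norm $o(\sqrt N)$. In particular, $Vx$ is within $o(\sqrt N)$ of $\sX^N$. Proposition~\ref{prop:limit} now proves that the solution used in~\eqref{eq:Rt} exists.

\subsection{Reduction of an Arbitrary Input to a Frame}
We now let the input depend on the matrix in an arbitrary way.

\begin{proposition}\label{prop:reduce}
Let $(X,H)$ be a sequence of random pairs with $M/N\to\alpha$ such that, for a constant $\kappa$,
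\begin{align*}
X\in\sX^N,\qquad \norm H_\op\le\kappa\sqrt N,\qquad I(X;H)+D(H)\le\kappa N.
\end{align*}
Put $s=HX/\sqrt N$, and fix $t\in(0,1)$, $\lambda_0,\lambda_1\ge0$, and $\delta>0$. Along a subsequence, there are random frames $\omega$ of a fixed order, taking values in a bounded family, and random matrices $H'$, such that $Vx=X$, $s_\omega=s$, and
\begin{align}
\E\norm{H-H'}^2&\le3\delta N,\label{eq:close}\\
\sum_{i=0}^1\lambda_i\,\E D_t^i(\omega)&\le\sum_{i=0}^1\lambda_iD_t^i(H',s)+2\delta N.\label{eq:reduce}
\end{align}
\end{proposition}
\begin{IEEEproof}
\emph{Step 1: probing the matrix.} A \emph{probing scheme} knows $X$ and some independent auxiliary randomness. It maintains subspaces $\sU\subset\F^M$ and $\sV\subset\F^N$, initially zero. In each round, it adds a unit vector $v\perp\sV$ to $\sV$ and learns $Hv$. It then adds a unit vector $u\perp\sU$ to $\sU$ and learns $H^*u$. Each choice is a measurable function of what is known. We require that $X\in\sV$ and $HX\in\sU$ after the first round.

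Let $\sT_k$ be all that is known after $k$ rounds. The unknown part $P_\sU^\perp HP_\sV^\perp$ is called the \emph{core}. The \emph{new part} of an answer is $P_\sU^\perp Hv$ or $P_\sV^\perp H^*u$. Under the reference law in which $H$ is standard Gaussian and independent of $X$, each new part and the core are conditionally standard Gaussian on their spaces. This is the conditioning technique of~\cite{Bolthausen}.

Let $Nb_k(N)$ be the supremum, over schemes, of the relative entropy of $\sT_k$ from its reference law. It is nondecreasing in $k$, and $b_k(N)\le\kappa$. Pass to a subsequence along which $b_k(N)\to b_k$ for every $k$. Choose $r$ with $b_r\ge\sup_kb_k-\delta$, and fix an $r$-round scheme that is within one nat of the supremum. By the chain rule, for any fixed $k$ and any continuation by at most $k$ rounds,
\begin{align}\label{eq:pseudo}
\sum_{\text{further answers}}\E\,D(\text{new part}\mid\text{past})\le(\delta+o(1))N,\qquad \E\,D(\text{final core}\mid\text{past})\le\kappa N.
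\end{align}
Let the columns of $U$ and $V$ be $\sqrt N$ times the first $r$ probes, and set
\begin{align*}
B=\frac{U^*HV}{N^{3/2}},\qquad U'=\frac{P_U^\perp HV}{\sqrt N},\qquad V'=\frac{P_V^\perp H^*U}{\sqrt N},\qquad x=\frac{V^*X}{N}.
\end{align*}
This defines a frame $\omega$ in a bounded family, with $Vx=X$ and $s_\omega=s$. The planted matrix $\tilde H=H_\omega$ is obtained from $H$ by replacing the core with a Gaussian one and adding the independent term $P_UGP_V$.

\emph{Step 2: a test function.} Let $\pi$ be the law of $\omega$. For a matrix $T$, let $O_0(T)=T^{(t)}$ and $O_1(T)=(T^{(t)},s+Z)$. Relative to the standard Gaussian law, $O_i(\tilde H)$ has a density $q_i$, which is a $\pi$-mixture of likelihoods~\eqref{eq:L}. Write
\begin{align*}
q_i(O_i(T))=\int e^{\ell_{i,\nu}(T)}\,d\pi(\nu),\qquad \Psi(T)=\sum_i\lambda_i\,\E_{G',Z}\log q_i(O_i(T)).
\end{align*}
Then $\E\Psi(\tilde H)=\sum_i\lambda_iD_t^i(\tilde H,s)$. For any random $H'$, nonnegativity of relative entropy gives
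\begin{align}\label{eq:DV}
\E\Psi(H')\le\sum_i\lambda_iD_t^i(H',s).
\end{align}
For a frame $\nu$, let $\Pi_\nu=\operatorname{diag}(P_{U_\nu},P_{V_\nu})$, and for a matrix $\Delta$ put
\begin{align*}
e_\nu(\Delta)^2=\norm{P_{U_\nu}\Delta}^2+\norm{\Delta P_{V_\nu}}^2=\ip{\Pi_\nu}{\operatorname{diag}(\Delta\Delta^*,\Delta^*\Delta)}.
\end{align*}
By~\eqref{eq:L} and~\eqref{eq:score}, $\ell_{i,\nu}$ is a quadratic function of $(P_{U_\nu}T,TP_{V_\nu})$ with bounded Hessian. Its gradient has rank at most $2r$, and
\begin{align}
\norm{\nabla\ell_{i,\nu}(T)}_*&\le c_0\big(\sqrt N+\norm T_\op+\norm{G'}_\op\big),\label{eq:grad}\\
\ell_{i,\nu}(T+\Delta)-\ell_{i,\nu}(T)&\ge-\norm{\nabla\ell_{i,\nu}(T)}e_\nu(\Delta)-c_0e_\nu(\Delta)^2.\label{eq:taylor}
\end{align}
From here on, $c_0$ may depend on $r,t,\kappa,\alpha,A$, and the $\lambda_i$. It does not depend on the parameters $\beta,\tau,\eta\in(0,1)$ and $k$ introduced next.

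\emph{Step 3: further probing of the planted matrix.} Let $\hat G$ be the square matrix of size $M+N$ whose upper right block is $\tilde H$ and whose other blocks are fresh standard Gaussians. Define
\begin{align*}
\Phi(\hat G)=\frac1{\sqrt N}\sum_i\lambda_i\,\E_{G',Z}\log\int\exp\Big(\ell_{i,\nu}(\tilde H)+\beta\sqrt N\langle\hat G,\Pi_\nu\rangle\Big)d\pi(\nu).
\end{align*}
Let $\mu_i$ be the probability measure on frames proportional to the $i$th integrand times $\pi$. Set
\begin{align*}
\rho(\hat G)=\sum_i\lambda_i\,\E_{G',Z}\int\Pi_\nu\,d\mu_i(\nu).
\end{align*}
The block diagonal part of $\nabla\Phi$ is $\beta\rho$. Moreover,
\begin{align}\label{eq:PhiPsi}
\norm\rho\le c_0,\qquad \E\norm{\nabla\Phi}_*^2\le c_0,\qquad |\sqrt N\,\Phi(\hat G)-\Psi(\tilde H)|\le c_0\beta\sqrt N\|\hat G\|_\op.
\end{align}

Starting from the subspaces of Step 1, let $P=\operatorname{diag}(P_\sU^\perp,P_\sV^\perp)$. Treat $\sT_r$ and $\hat G-P\hat GP$ as known. The core $P\hat GP$ is then conditionally standard Gaussian. In further round $j$, choose a unit vector $\zeta$ in the range of $P$ that maximizes
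\begin{align*}
\max\Big\{\E\big[\norm{P(\nabla\Phi)\zeta}^2\mid\text{known}\big],\ \E\big[\norm{P(\nabla\Phi)^*\zeta}^2\mid\text{known}\big]\Big\},
\end{align*}
and call the maximum $\iota_j$. Add the two components of $\zeta$, normalized, to $\sU$ and $\sV$. If a component vanishes, use any admissible vector in its place.

This round lowers $\E\norm{P(\nabla\Phi)P}^2$ by at least $\E\iota_j$. So there is a deterministic $j\le k$ with $\E\iota_j\le c_0/k$. We stop just before that round.

Let $\hat G_\tau$ be obtained by applying the noise operation of Lemma~\ref{lem:ns} to the final core only. Let $\bar\rho$ be the average of $P\rho(\hat G_\tau)P$ over the fresh noise. For $k$ large enough in terms of $\beta,\tau,\eta,c_0$, and independent of $N$,
\begin{align}\label{eq:rho}
\E\norm{\bar\rho}^4\le\eta^4.
\end{align}
Indeed, fix a large $b$. Outside an event of probability $c_0/b^2+c_0/\sqrt k$, the conditional second moment of $\norm{\nabla\Phi}_*$ is at most $b^2$ and $\iota_j\le k^{-1/2}$. There, Lemma~\ref{lem:ns} applied conditionally to $\Phi/b$ makes the second moment of $\beta\norm{\bar\rho}/b$ as small as we wish. Since $\norm{\bar\rho}\le c_0$ always,~\eqref{eq:rho} follows.

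\emph{Step 4: coupling the two matrices.} We now construct $\tilde H$ from $H$. First draw $P_UGP_V$ and the three auxiliary blocks of $\hat G$. Whenever the rule of Step 3 asks for a probe, apply that probe to $H$. Send the new part of the answer to a standard Gaussian by the map in~\eqref{eq:T2}, conditionally on the past, and declare the result to be the new part for $\tilde H$. At the end, transport the core of $H$ in the same way.

Every piece is conditionally standard Gaussian, so $(\sT_r,\hat G)$ has the law used in Step 3. The procedure is also a continuation of the probing scheme for $H$, so~\eqref{eq:pseudo} applies. The pieces are mutually orthogonal. Hence, for large $N$,
\begin{align*}
H-\tilde H=\Delta_1+\Delta_2,\qquad \Delta_2=P_\sU^\perp(H-\tilde H)P_\sV^\perp,\qquad \E\norm{\Delta_1}^2\le3\delta N,\qquad \E\norm{\Delta_2}^2\le2\kappa N.
\end{align*}
Here $\Delta_1$ includes $-P_UGP_V$, whose second moment is $dr^2$. Set $H'=\tilde H+\Delta_2$, which satisfies~\eqref{eq:close}.

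The perturbation $\Delta_2$ is not small, but the measures $\mu_i$ hardly see it. Its operator norm is $O(\sqrt N)$ in every $L^p$, and it does not depend on the fresh noise in $\hat G_\tau$. With $\mu_i$ evaluated at $\hat G_\tau$, H\"older's inequality and~\eqref{eq:rho} give
\begin{align*}
\sum_i\lambda_i\,\E\int e_\nu(\Delta_2)^2\,d\mu_i(\nu)
=\E\ip{\bar\rho}{\operatorname{diag}(\Delta_2\Delta_2^*,\Delta_2^*\Delta_2)}
\le2\E\big[\norm{\bar\rho}\norm{\Delta_2}_\op\norm{\Delta_2}\big]\le c_0\eta N.
\end{align*}
Now add $\Delta_2$ to the upper right block of $\hat G_\tau$. By Jensen's inequality under $\mu_i$, together with~\eqref{eq:taylor} and~\eqref{eq:grad}, this lowers $\sqrt N\,\E\Phi$ by at most $c_0\sqrt\eta\,N$.

By~\eqref{eq:PhiPsi}, replacing $\sqrt N\Phi$ with $\Psi$ costs at most $c_0\beta N$, both before and after the addition. Since $\|\hat G_\tau-\hat G\|_\op=O(\sqrt{\tau N})$ in $L^2$,~\eqref{eq:grad} shows that removing the noise costs at most $c_0\sqrt\tau N$. Therefore
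\begin{align*}
\E\Psi(H')\ge\E\Psi(\tilde H)-c_0(\beta+\sqrt\tau+\sqrt\eta)N.
\end{align*}
Choose $\beta,\tau,\eta$ small, and then $k$ large. With~\eqref{eq:DV} we obtain
\begin{align}\label{eq:mix}
\sum_i\lambda_iD_t^i(\tilde H,s)\le\sum_i\lambda_iD_t^i(H',s)+\delta N.
\end{align}

\emph{Step 5: from the mixture to single frames.} Let $\hat O_i$ be $O_i(\tilde H)$ after uniform permutations of the rows and of the columns. The standard Gaussian law is invariant under these, so
\begin{align*}
\E D_t^i(\omega)=D(\hat O_i)+I(\omega;\hat O_i)\le D_t^i(\tilde H,s)+I(\omega;\hat O_i).
\end{align*}
It remains to show that the last term is $o(N)$. We use the covering argument of~\cite{YangBarron}.

Round all real coordinates of $\omega$ to multiples of $\epsilon$, and forget the order of the rows. There are only $e^{o(N)}$ outcomes. Indeed, with $a=1/(4dr)$, at most $O(N^{1-2a})$ rows have norm above $N^a$, and the other rows take $O(\sqrt N)$ rounded values. Each large row and each multiplicity is specified by $O(\log N)$ bits.

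Consider two frames with the same outcome, with their rows suitably ordered. Their projections $P_U$ and $P_V$ differ by at most $c_0\epsilon$ in norm. If we use the same $G$ in~\eqref{eq:planted}, their pairs $(H_\omega,s_\omega)$ differ by at most $c_0\epsilon^2N$ in mean square. By~\eqref{eq:smooth}, the two laws of $\hat O_i$ are within $c_0\epsilon^2N$ in relative entropy. Comparing with the uniform mixture over one representative frame per outcome gives $I(\omega;\hat O_i)\le o(N)+c_0\epsilon^2N$. As $\epsilon$ is arbitrary,~\eqref{eq:mix} implies~\eqref{eq:reduce}.
\end{IEEEproof}

\subsection{Upper Bound}\label{S:upper}
Fix $t\in(0,1)$ and $\delta>0$, and work along a subsequence that attains $\limsup\E C(H)/N$. Condition $H$ on an event $\norm H_\op\le c_0\sqrt N$ of probability at least $1/2$. Then $D(H)\le\log2$. By~\eqref{eq:T2} and~\eqref{eq:lip}, $\E C(H)$ changes by $O(\sqrt N)$.

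By Lemma~\ref{lem:cont}(a), restricting the input entries to a sufficiently fine finite subset $\sX_0\subset\sX$ loses at most $\delta N$. Given $H$, draw $X$ from an optimal input on $\sX_0^N$. Since $I(X;H)\le N\log|\sX_0|$, Proposition~\ref{prop:reduce} applies. We use it with $\lambda_0=1/(1-t)$ and $\lambda_1=1$.

Let $Y=s+Z$. From~\eqref{eq:T2},~\eqref{eq:smooth}, and~\eqref{eq:close}, for large $N$,
\begin{align}\label{eq:small}
D_t^0(H',s)\le\frac{4\delta N}{1-t},\qquad I(Y;H'^{(t)}\mid H)\le\frac{\E\norm{H-H'}^2}{2(1-t)}\le\frac{3\delta N}{2(1-t)}.
\end{align}
For the second bound, compare the law of $H'^{(t)}$ given $(H,H',Y)$ with the law of $H^{(t)}$ given $H$. Also $h(Y\mid H)\le h(Y\mid H'^{(t)})+I(Y;H'^{(t)}\mid H)$. Combining this with~\eqref{eq:chain},~\eqref{eq:small}, and~\eqref{eq:reduce} gives
\begin{align}\label{eq:conv}
I(X;Y\mid H)\le\E\left[\frac N2\norm{Bx}^2-D_t^1(\omega)-\frac{D_t^0(\omega)}{1-t}\right]+c_t\delta N,
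\end{align}
where $c_t$ depends only on $t$.

For each $N$, choose one frame for which the bracket is at least its mean. These frames are bounded, so a subsequence satisfies the hypotheses of Proposition~\ref{prop:limit}, with $\Xi,\Xi'\succeq0$ by Fatou's lemma. The bracket divided by $N$ converges to the expression in~\eqref{eq:Rt}, evaluated with the initial data~\eqref{eq:init2}.

It remains to remove the excess matrices $\Xi,\Xi'$. Since $U'x=0$ and $Vx\in\sX^N$, the limits satisfy $u'x=0$ and $vx\in\sX$. By bounded convergence, we also have $\Xi\binom{0}{x}=0$ and $\Xi'\binom{x}{0}=0$. Let $\zeta,\zeta'$ be centered row vectors with $\E\zeta^*\zeta=\Xi$ and $\E\zeta'^*\zeta'=\Xi'$, and let $\xi_n$ be Bernoulli with mean $1/n$. Take these independent of each other and of $w,w'$. Then
\begin{align*}
w_n=w+\sqrt{n/\alpha}\,\xi_n\zeta,\qquad w_n'=w'+\sqrt n\,\xi_n\zeta'
\end{align*}
define a template for each $n$, with the same $B$ and $x$.

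Realize the $n$th template by a frame so large that its empirical laws, its Gram matrices, and its two values $D_t^i/N$ are within $1/n$ of their limits. This new sequence of frames has the limiting data $(w,w',\Xi,\Xi',B,x)$. By Proposition~\ref{prop:limit}, the values of these templates in~\eqref{eq:Rt} converge to the limit found above, which is therefore at most $R_t$. Letting $\delta\to0$ in~\eqref{eq:conv} gives
\begin{align}\label{eq:limsup}
\limsup_{N\to\infty}\E C(H)/N\le R_t.
\end{align}

\subsection{Lower Bound}\label{S:lower}
Fix a template, realize it by frames $\omega$, and put $T=H_{\hat\omega}^{(t)}$ and $s=s_{\hat\omega}$. Let $X$ be a nearest point of $\sX^N$ to $\hat Vx$. Since $\norm x^2=\E|vx|^2\le A^2$,~\eqref{eq:planted} gives
\begin{align}\label{eq:signal}
\Big(\E\big\|TX/\sqrt N-\sqrt t\,s\big\|^2\Big)^{1/2}\le A\sqrt{(1-t)dM}+o(\sqrt N).
\end{align}
The law of $X$ given $T$ is an admissible input for the channel matrix $T$. Apply Lemma~\ref{lem:cont}(a), then the concavity of mutual information in the SNR~\cite{GSV}, and then~\eqref{eq:chain}:
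\begin{align*}
\E C(T)&\ge h(\sqrt t\,s+Z\mid T)-h(Z)-dMA\sqrt{1-t}-o(N)\\
&\ge t\Big(\frac N2\norm{Bx}^2-D_t^1(\omega)\Big)-dMA\sqrt{1-t}-o(N).
\end{align*}
On the other hand,~\eqref{eq:T2} and~\eqref{eq:lip} compare $T$ with a standard Gaussian $H$:
\begin{align*}
\E C(T)-\E C(H)\le A\sqrt{2dM\,D_t^0(\omega)}\le\frac{t\,D_t^0(\omega)}{1-t}+\frac{dMA^2(1-t)}{2t}.
\end{align*}
Apply Proposition~\ref{prop:limit} and take the supremum over templates. We find that $\liminf\E C(H)/N$ is at least the left side of~\eqref{eq:sandwich}.

This lower limit is finite, since $C(H)\le A^2\norm H_\op^2/2$. Letting $t\uparrow1$ and using~\eqref{eq:limsup}, we conclude that $\E C(H)/N$ and $R_t$ converge to the same number. Together with the concentration in Section~\ref{S:model}, this proves Theorem~\ref{thm:main}. \hfill\IEEEQED

\section{Practical Cases}\label{S:cases}
\subsection{Per-Antenna Constraint}
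The per-antenna experiments of~\cite{Favano} correspond to $\F=\mathbb C$, $\alpha=1$, and $\sX=\{x:|x|\le A\}$. The SNR as defined there equals $A^2/(2N)$. Theorem~\ref{thm:main} gives the limiting capacity per antenna for every fixed $A$. Since $\sX$ need not be convex, it also covers constant-envelope inputs and finite constellations.

The sphere packing bound locates the capacity within a fixed gap per antenna. The proof is a test channel argument of the kind used in~\cite{ZamirErez}.

\begin{proposition}
For every matrix $H$ and every compact convex $\sX$, we have $\overline C_{\rm SP}(H)\le C(H)+\frac{dM}{2}\log2$.
\end{proposition}
\begin{IEEEproof}
Let $T$ be uniform on $\mathcal K^L+\mathcal B_L$, let $S$ be its nearest point in $\mathcal K^L$, and let $Y=S+Z$. Then $I(T;Y)\le I(S;Y)\le LC(H)$ and $\E\norm{T-Y}^2\le2dML$. Hence
\begin{align*}
\log\operatorname{Vol}(\mathcal K^L+\mathcal B_L)=I(T;Y)+h(T\mid Y)\le LC(H)+\frac{dML}{2}\log4\pi e.
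\end{align*}
Finally, $\log\operatorname{Vol}(\mathcal B_L)=\frac{dML}{2}\log2\pi e+o(L)$.
\end{IEEEproof}

\subsection{Beamforming Gain}
The same method gives the limit of $\gamma(H)=\max_{X\in\sX^N}\norm{HX}/N$. For $\sX=[-1,1]$, this is the normalized $\ell_\infty\to\ell_2$ norm of $H$, which determines the ground state energy of the Gaussian Hopfield model.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, $\gamma(H)$ converges almost surely to
\begin{align*}
\lim_{t\uparrow1}\gamma_t,\qquad \gamma_t=\sup_{\text{templates}}\left\{\norm{Bx}-\frac{f(t,0,0)}{1-t}\right\}.
\end{align*}
\end{corollary}
\begin{IEEEproof}
The function $\gamma$ is $A/\sqrt N$-Lipschitz, so it suffices to treat its mean. Repeat Section~\ref{S:upper} with $X$ a maximizer over $\sX_0^N$ and with $\lambda_1=0$. Then $\norm{Bx}=\norm{HX}/N$, while~\eqref{eq:reduce} and~\eqref{eq:small} give $\E D_t^0(\omega)\le c_t\delta N$. Hence $\limsup\E\gamma(H)\le\gamma_t$.

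Conversely,~\eqref{eq:signal} and~\eqref{eq:T2} give, for every template,
\begin{align*}
\liminf\E\gamma(H)\ge\sqrt t\,\norm{Bx}-A\sqrt{(1-t)d\alpha}-A\sqrt{2f(t,0,0)}.
\end{align*}
Thus $\liminf\E\gamma(H)\ge\sqrt t\,\gamma_t-A\sqrt{(1-t)d\alpha}-A^2(1-t)/(2\sqrt t)$. Let $t\uparrow1$.
\end{IEEEproof}

\section{Conclusion}\label{S:concl}
For i.i.d.\ centered Gaussian matrices known at both ends, with dimensions growing in proportion, the capacity per antenna under a compact per-antenna constraint has a limit at every fixed received SNR. That limit is the best rate of a finite-rank structure that can be planted in the matrix almost undetectably, and it is given by Theorem~\ref{thm:main}.

Several questions are left open. We do not bound the order of the templates needed for a given accuracy, so the formula does not yet yield a numerical procedure with a guaranteed error. We also do not know whether the capacity can be approached with efficient precoding.

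\end{document}
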